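# The Critical Shape Parameter for Structured Multivariate Generalized Gaussian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scatter matrix of a multivariate generalized Gaussian distribution (MGGD) has a unique maximum likelihood estimator (MLE) for every shape parameter $\beta\in(0,1)$. This paper determines when that property survives a linear constraint on the inverse scatter matrix, as in banded and graphical models. Every such structure has a critical shape $\beta_*$, given by a variational formula. For $\beta\ge\beta_*$, the MLE is unique, solves a convex program, and is reached by a fixed point algorithm from any initialization. For $\beta<\beta_*$, uniqueness fails, and maximizing the likelihood over block diagonal copies of the structure is NP-hard. A graph has $\beta_*<1/2$ if and only if it is chordal. In dimension $p$, every tree has $\beta_*=(p-2)/(2p-2)$, and the square lattice has $\beta_*=1-\Theta(1/p)$. Finally, for data drawn from the model, $N\gg p^{3/2}$ observations restore uniqueness for all correctly specified structures simultaneously, and the exponent $3/2$ is sharp.

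## I. Introduction

MGGDs, also called multivariate power exponential distributions [2], are elliptical laws whose tails are controlled by a shape parameter $\beta$. The Gaussian law corresponds to $\beta=1$ and a multivariate Laplace law to $\beta=1/2$. Small values of $\beta$ are common in the modeling of wavelet coefficients of images [1], [3].

For $\beta<1$ the log-likelihood is not concave in the inverse scatter matrix. Pascal, Bombrun, Tourneret and Berthoumieu [1] nevertheless proved that the MLE is unique and that a fixed point (FP) recursion converges to it. Geodesic convexity gives another explanation of uniqueness [4], [5].

In large dimension one usually imposes a structure, such as a pattern of zeros, on the inverse scatter matrix. Geodesic convexity survives group symmetry constraints [6], but most patterns of zeros destroy it. The closest earlier result is due to Zhang, Wiesel and Greco [4]: if the pattern is a chordal graph and $\beta\ge1/2$, the problem is convex in a Cholesky factor. Heavy-tailed estimators for general graphs were studied in [7], [8]. Wald, Noy, Elidan and Wiesel [9] showed that correctly specified linear structures have no spurious stationary points in the limit of infinitely many observations. To our knowledge, it was not known whether either hypothesis of [4] is needed, or whether the structured MLE can be computed efficiently in general.

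This paper gives a necessary and sufficient condition for uniqueness, valid for every linear structure. It shows that the same condition separates polynomial time from NP-hardness, and it evaluates the condition for the usual structures. It also finds the sample size at which the conclusion of [9] holds uniformly over structures.

Several earlier ideas are used. Without constraints, our convex program is the one that Lee and Sidford [10] use for Lewis weights. Coupling copies of a bistable system to encode a maximum cut follows Sly's work on the hard-core model [11]. Testing the likelihood equations against the true matrix comes from [9]. The structures with $\beta_*=0$ turn out to be the Jordan algebra models of Jensen [12].

Section II sets up the problem and Section III states the results. Section IV derives them from propositions proved in the appendices. Section V gives examples and Section VI concludes.

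## II. Problem formulation

### A. Definitions

A centered MGGD in $\mathbb R^p$ has a density proportional to
$$(\det K)^{1/2}\exp\left(-\tfrac12(x^TKx)^\beta\right),$$
where $K$ is the inverse scatter matrix, scale included. Such a vector can be written as $rK^{-1/2}u$, where $u$ is uniform on the unit sphere and $r^{2\beta}$ is an independent gamma variable with shape $p/(2\beta)$ and scale $2$ [2]. Throughout, $\beta\in(0,1)$ is known.

### B. Linear structures

A *structure* is a linear space $\mathcal L$ of symmetric $p\times p$ matrices whose set $\mathcal L_+$ of positive definite elements is not empty. We write $\mathcal L^{\oplus k}$ for the block diagonal matrices with $k$ blocks, each free in $\mathcal L$.

A graph $G$ on $p$ vertices defines the structure in which $K_{ij}=0$ for all distinct nonadjacent $i,j$. A graph is *chordal* if it has no induced cycle of length at least four. Trees and the graphs of band matrices are chordal. An *induced minor* of $G$ is obtained by deleting vertices and contracting edges.

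### C. Structured estimation for known $\beta$

Let $\chi=(x_1,\dots,x_N)$ be a sample of nonzero vectors, and put $y_i(K)=x_i^TKx_i$. After all observations are multiplied by $(\beta/N)^{1/(2\beta)}$, an MLE is a minimizer over $\mathcal L_+$ of
$$f_\chi(K)=-\log\det K+\frac1\beta\sum_{i=1}^Ny_i(K)^\beta. \tag{1}$$
Samples are assumed to satisfy the following condition, which holds whenever they span $\mathbb R^p$.

* $(H)$: no nonzero positive semidefinite $K\in\mathcal L$ has $Kx_i=0$ for all $i$.

**Remark II.1.** If $(H)$ fails, $f_\chi$ is unbounded below. If it holds, $\sum_iy_i(K)^\beta$ is at least a positive multiple of $\|K\|^\beta$, so $f_\chi$ has compact sublevel sets in $\mathcal L_+$. Thus an MLE exists exactly when $(H)$ holds.

For weights $w\in(0,\infty)^N$, define
$$D(w)=\min_{K\in\mathcal L_+}\Big[-\log\det K+\sum_iw_iy_i(K)\Big]. \tag{2}$$
This is a Gaussian estimation problem. Its Hessian is positive definite, so its minimizer $K(w)$ is unique and analytic in $w$. The stationary points of $f_\chi$ are the fixed points of the recursion
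$$K_{k+1}=K\big(y_1(K_k)^{\beta-1},\dots,y_N(K_k)^{\beta-1}\big). \tag{3}$$
Without constraints, (3) is the FP algorithm of [1] up to normalization.

## III. Statements of the main results

### A. Notations

The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. A positive measure $\tau$ on the ellipsoid $\{x^TKx=1\}$ is *matched* to $K\in\mathcal L_+$ if
$$\int x^THx\,d\tau=\operatorname{Tr}(K^{-1}H)\qquad\text{for all }H\in\mathcal L .$$
Its mass is then $p$. Define
$$c(\mathcal L)=\sup\frac{\int(x^THx)^2\,d\tau}{\operatorname{Tr}[(K^{-1}H)^2]},\qquad \beta_*(\mathcal L)=1-\frac1{c(\mathcal L)}. \tag{4}$$
The supremum is over $K\in\mathcal L_+$, nonzero $H\in\mathcal L$, and finitely supported $\tau$ matched to $K$. Taking $H=K$ gives $c\ge1$. Both quantities are invariant under linear changes of coordinates. For a graph we write $c(G)$ and $\beta_*(G)$.

With $\gamma=(1-\beta)/\beta$, let
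$$\Phi_\chi(v)=D(v_1^{-\gamma},\dots,v_N^{-\gamma})+\gamma\sum_iv_i,\qquad v\in(0,\infty)^N. \tag{5}$$
The function $v\mapsto v^{-\gamma}y+\gamma v$ has minimum $y^\beta/\beta$, attained at $v=y^\beta$. Hence $\min\Phi_\chi=\min f_\chi$.

For a finite, compactly supported positive measure $\mu$, put
$$R_\mu(K)=\int(x^TKx)^\beta d\mu,\qquad f_\mu(K)=-\log\det K+R_\mu(K)/\beta .$$
Let $\sigma$ be the uniform measure of mass $p$ on the unit sphere. Jensen's inequality gives $R_\sigma(K)\ge\operatorname{Tr}K^\beta$, so $I$ is the unique minimizer of $f_\sigma$ among all positive definite matrices.

**Remark III.1.** A mass $a$ at $x$ has the same effect as the observation $a^{1/(2\beta)}x$. Finitely supported measures can therefore be identified with samples, and convex combinations of functions $f_\chi$ are again of that form.

Suppose that $\mu$ dominates a positive multiple of $\sigma$. For each $\eta>0$, a nonempty open set of samples satisfies $(1-\eta)R_\mu\le R_\chi\le(1+\eta)R_\mu$. Indeed, by homogeneity it suffices to consider positive semidefinite $K$ of norm one. There $R_\mu$ is bounded away from zero and the integrands are equicontinuous.

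### B. Contributions

**Theorem III.1 (uniqueness).** *Let $\mathcal L$ be any structure.*

*(a) If $\beta\ge\beta_*(\mathcal L)$, then for every sample $\Phi_\chi$ is convex and $f_\chi$ has exactly one stationary point. This point is the MLE, and (3) converges to it from every initialization.*

*(b) If $\beta<\beta_*(\mathcal L)$, some sample has at least two distinct MLEs. Moreover, for a nonempty open set of samples, the likelihood has a local maximum that is not global.*

**Theorem III.2 (values of the critical shape).** *Let $p\ge2$.*

*(a) Every structure has $0\le\beta_*\le1-2/p$. For even $p$, the complete bipartite graph with equal sides attains the upper bound.*

*(b) One has $\beta_*(\mathcal L)=0$ if and only if $HK^{-1}H\in\mathcal L$ for all $H\in\mathcal L$ and $K\in\mathcal L_+$.*

*(c) A disjoint union of complete graphs has $\beta_*=0$. Every other chordal graph satisfies*
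$$\frac14\le\beta_*(G)\le\frac{p-2}{2(p-1)},$$
*with equality on the right for every tree. Every nonchordal graph has $\beta_*\ge1/2$.*

*(d) The square lattice with $p$ vertices has $\beta_*\ge1-C/p$, where $C$ is an absolute constant.*

The unconstrained model satisfies the condition in (b), so the uniqueness theorem of [1] is recovered.

**Theorem III.3 (complexity).** *Fix a rational $\beta\in(0,1)$. Consider rational samples that span the ambient space, and structures given by a rational basis containing a positive definite matrix.*

*(a) One algorithm finds $K\in\mathcal L_+$ with $f_\chi(K)\le\min f_\chi+\varepsilon$ whenever $\beta\ge\beta_*(\mathcal L)$, in time polynomial in the input length and in $\log(1/\varepsilon)$. If it applies to $\mathcal L$, it applies to every $\mathcal L^{\oplus k}$.*

*(b) For every fixed $\mathcal L$ with $\beta<\beta_*(\mathcal L)$, there is $\varepsilon>0$ such that approximating the minimum of $f_\chi$ over $\mathcal L^{\oplus k}$ within $\varepsilon k$ is NP-hard.*

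**Corollary III.1.** *For band matrices of any fixed positive bandwidth, for trees, and for chordal graphs, likelihood maximization takes polynomial time if $\beta\ge1/2$ and is NP-hard if $\beta<1/2$. For square lattices it is NP-hard for every rational $\beta\in(0,1)$.*

These results concern all possible samples. The last theorem concerns typical ones.

**Theorem III.4 (samples from the model).** *Fix $\beta\in(0,1)$, and let the observations be independent MGGD vectors with inverse scatter matrix $K_0$. Let $\mathcal U$ be the event that $f_\chi$ has exactly one stationary point on every structure containing $K_0$. Along any sequence of pairs $(p,N)$:*

*(a) if $N/p^{3/2}\to\infty$, then $\mathbb P(\mathcal U)\to1$;*

*(b) if $N/p\to\infty$ and $N/p^{3/2}\to0$, then $\mathbb P(\mathcal U)\to0$.*

**Remark III.2.** On $\mathcal U$, recursion (3) converges to the MLE for each of these structures, including those selected from the data. The structure constructed for (b) depends on the sample. Sharpness for a structure fixed in advance is not claimed.

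## IV. Proof outline

### A. Proof of Theorem III.1

For a sample, weights $w$ and $s\in\mathbb R^N$, set
$$A=\sum_iw_is_i^2\,\partial_iD(w),\qquad B=-\sum_{i,j}w_iw_js_is_j\,\partial_i\partial_jD(w). \tag{6}$$

**Proposition IV.1.** *The number $c(\mathcal L)$ is the smallest $c$ such that $B\le cA$ for all samples, $w$ and $s$. The function $\Phi_\chi$ is convex for every sample if and only if $\beta\ge\beta_*(\mathcal L)$.*

*Proof.* See Appendix A.

Let $\beta\ge\beta_*$. Since $\partial_iD(w)=y_i(K(w))$, the maps $K\mapsto(y_i(K)^\beta)_i$ and $v\mapsto K(v^{-\gamma})$ are inverse bijections between the stationary points of $f_\chi$ and those of $\Phi_\chi$. They preserve the objective value. By convexity, all these points are global minimizers.

Suppose that $\Phi_\chi$ has two minimizers. By convexity and analyticity, it is constant on the whole part of the line through them that lies in $(0,\infty)^N$. Some $v_i$ tends to zero along this line. This is impossible, because $y_i$ is bounded away from zero on the compact set of minimizers of $f_\chi$. The stationary point is therefore unique.

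Next,
$$f_\chi(K_{k+1})\le\Phi_\chi\big((y_i(K_k)^\beta)_i\big)\le f_\chi(K_k),$$
and the second inequality is strict unless $K_k$ is a fixed point. The iterates stay in a compact set and the update is continuous. Every cluster point is thus a fixed point, which proves (a).

**Proposition IV.2.** *Let $\beta<\beta_*(\mathcal L)$. In suitable coordinates, $I\in\mathcal L$ and there is a measure $\mu$, dominating a positive multiple of $\sigma$, for which the set of minimizers of $f_\mu$ is $\{I\}\cup\mathcal M$. Here $\mathcal M$ is compact, nonempty and does not contain $I$.*

*Proof.* See Appendix B.

Put $g_0=f_\sigma$, and let $K_1$ minimize $g_0$ over $\mathcal M$. Let $g_1$ be the objective function of the image of $\sigma$ under $K_1^{-1/2}$. Its unique minimizer is $K_1$. Choose a closed ball $\mathcal B\subset\mathcal L_+$ centered at $I$ and disjoint from $\mathcal M$.

For small $\varepsilon>0$ and $j=0,1$, use Remark III.1 to approximate $(1-\varepsilon)f_\mu+\varepsilon g_j$ by some $f_{\chi_j}$. If the approximations are close enough, the following hold:

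* all minimizers of $f_{\chi_0}$ lie inside $\mathcal B$, and all those of $f_{\chi_1}$ lie outside;
* for $0\le t\le1$, the function $(1-t)f_{\chi_0}+tf_{\chi_1}$ is larger everywhere on $\partial\mathcal B$ than at $I$.

The minima inside and outside $\mathcal B$ depend continuously on $t$, so they coincide for some $t$. The corresponding sample has two MLEs. Every sample near $\chi_1$ gives a local minimizer inside $\mathcal B$ that is not global. This proves (b). ∎

### B. Proof of Theorem III.2

**Proposition IV.3.** *If $G'$ is an induced minor of $G$, then $\beta_*(G')\le\beta_*(G)$.*

*Proof.* See Appendix C.

Let $T_\ell$ consist of two disjoint paths with $\ell$ edges each, together with the four edges joining an end of one path to an end of the other.

**Proposition IV.4.** *Let $p\ge2$.*

1. *Every structure has $c\le p/2$.*
2. *One has $c=1$ exactly under the condition of Theorem III.2(b).*
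3. *A bipartite graph with $e$ edges has $c\ge2e/p$.*
4. *A chordal graph has $c\le2(p-1)/p$.*
5. *One has $c(T_\ell)\ge\ell$.*

*Proof.* See Appendix D.

Items 1–3 give (a) and (b). Items 3 and 4 give the chordal upper bound and the value for trees. A disjoint union of complete graphs satisfies (b). Any other graph contains an induced path on three vertices, whose critical shape is $1/4$. A nonchordal graph has the four-cycle as an induced minor, and this cycle has critical shape $1/2$ by (a). Proposition IV.3 now gives (c).

For (d), start with a lattice of half the side length, and draw a rectangle in its left half, one step from the border. Join the top and bottom of the rectangle by a path that sweeps its interior row by row. Join its left and right sides by a path that passes outside it and sweeps the right half of the lattice. Dilating this drawing by two gives an induced subgraph of the original lattice. For large $p$, both paths have length at least $p/C$. Contraction yields $T_\ell$ with $\ell\ge p/C$, and item 5 applies. Small lattices are covered by increasing $C$. ∎

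### C. Proof of Theorem III.3 and Corollary III.1

Let $b$ denote a polynomial in the input length, which may increase from line to line. A minimizer $K$ of $f_\chi$ satisfies $\sum_iy_i(K)^\beta=p$. Since $\sum_ix_ix_i^T\succeq2^{-b}I$, we get $K\preceq2^bI$. Comparison with a small multiple of the given positive definite matrix shows that $\min f_\chi\le b$, and hence $\det K\ge2^{-b}$. Consequently
$$2^{-b}I\preceq K\preceq2^bI, \tag{7}$$
and a minimizer of $\Phi_\chi$ lies in the box $[2^{-b},2^b]^N$. The same argument bounds $K(v^{-\gamma})$ as in (7) for $v$ in this box.

We use the ellipsoid method in the following form [14, Sec. 4.3]. Consider a convex function on a convex body with a known interior ball, given by approximate evaluation and membership oracles. It can be minimized within $\varepsilon$ in time polynomial in the dimension, in $\log(1/\varepsilon)$, and in the encoding lengths of the ball, of an outer radius and of a bound on the function.

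Applied to (2), this evaluates $\Phi_\chi$ to any precision. Applied to $\Phi_\chi$, which is convex when $\beta\ge\beta_*$, it gives an $\varepsilon/2$-minimizer $v$. An $\varepsilon/2$-minimizer $K$ of (2) at $w=v^{-\gamma}$ then satisfies $f_\chi(K)\le\min f_\chi+\varepsilon$. For $\mathcal L^{\oplus k}$, the function $D$ is the sum of the functions of the blocks, so $\Phi_\chi$ remains convex. This proves (a). Part (b) is proved in Appendix E.

The positive part of the corollary follows from Theorem III.2(c). For $\beta<1/2$, fix a path with $\beta_*>\beta$. The union of $k$ disjoint copies of it is an induced subgraph of a band graph of the prescribed bandwidth with $O(k)$ vertices. For $\beta<1$, fix a lattice with $\beta_*>\beta$. Then $k$ disjoint copies form an induced subgraph of a lattice of side $O(k)$. Appendix C transfers the hard instances to these larger graphs in polynomial time. ∎

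### D. Proof of Theorem III.4

**Proposition IV.5.** *In the regime of Theorem III.4(a), with probability tending to one, every stationary point on every structure containing $K_0$ has a positive definite Hessian. In the regime of (b), with probability tending to one, some such structure has a stationary point that is not a local minimizer.*

*Proof.* See Appendix F.

In the first case, stationary points are isolated and sublevel sets are compact. The basins of the stationary points under the negative gradient flow are therefore disjoint open sets covering $\mathcal L_+$. Since $\mathcal L_+$ is connected, there is only one basin. In the second case, an MLE is a second stationary point. ∎

## V. Examples

*Two observations.* Let $G$ be a tree. Take the all-ones vector, and the vector obtained from it by changing signs on one side of the bipartition. This sign change exchanges the two observations, so a unique MLE would be diagonal. The best diagonal matrix is a multiple of $I$. The computation in item 3 of Appendix D shows that the Hessian there is negative in the direction of the adjacency matrix when $\beta<(p-2)/(2p-2)$. These two observations thus give several MLEs for every subcritical shape.

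*Image data.* The shapes fitted to two texture images in [1] are $0.265$ and $0.328$. At these values, a tridiagonal model has a unique MLE for all samples when $p=3$, but not when $p\ge4$.

*Moderate tails.* At $\beta=0.8$, uniqueness holds for every structure with $p\le10$. It fails for $T_6$, a planar graph with $14$ vertices and $16$ edges.

*The Laplace case.* At $\beta=1/2$, uniqueness holds for the four-cycle, which is not covered by [4].

## VI. Conclusion

For every linear constraint on the inverse scatter matrix of an MGGD, the number (4) determines whether the MLE is always unique, whether the program (5) is always convex, and whether the FP algorithm is always correct. It also marks the transition from polynomial time to NP-hardness. The bound $\beta\ge1/2$ of [4] is optimal even for tridiagonal matrices, and no bound below one suffices for lattices. Two questions remain open: a combinatorial evaluation of $\beta_*$ for every graph, and the smallest sample size that gives uniqueness for a structure fixed in advance.

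## Appendix A. Proof of Proposition IV.1

Write $K=K(w)$, $y_i=y_i(K)$ and $\tau_i=w_iy_i$. The optimality condition of (2) is
$$\operatorname{Tr}(K^{-1}H)=\sum_iw_i\,x_i^THx_i\qquad(H\in\mathcal L). \tag{A.1}$$
Thus the masses $\tau_i$ at the points $x_i/\sqrt{y_i}$ form a measure matched to $K$. Conversely, every finitely supported matched measure arises in this way, with its support as sample and its masses as weights. That sample satisfies $(H)$, since $\operatorname{Tr}(K^{-1}H)>0$ for nonzero $H\succeq0$.

Equip $\mathcal L$ with the inner product $\operatorname{Tr}(K^{-1}HK^{-1}H')$, and $\mathbb R^N$ with $\sum_i\tau_is_is_i'$. Define $T:\mathcal L\to\mathbb R^N$ by $(TH)_i=x_i^THx_i/y_i$. By (4), $c(\mathcal L)$ is the supremum of the squared operator norm of $T$ over samples and weights.

Since $\partial_iD=y_i$, we have $A=\langle s,s\rangle$. Differentiating (A.1) along $w_i(1+ts_i)$ gives $\dot K=-T^*s$. Therefore
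$$B=-\langle s,T\dot K\rangle=\langle T^*s,T^*s\rangle .$$
The first assertion follows because $T$ and $T^*$ have the same norm.

At $w=v^{-\gamma}$, the second derivative of $\Phi_\chi$ along $v_i(1+ts_i)$ equals
$$\gamma(\gamma+1)A-\gamma^2B=\gamma^2\Big(\frac A{1-\beta}-B\Big).$$
This is always nonnegative exactly when $c(\mathcal L)\le1/(1-\beta)$. ∎

## Appendix B. Proof of Proposition IV.2

Choose $K$, $H$ and $\tau$ whose ratio in (4) exceeds $1/(1-\beta)$, and change coordinates so that $K=I$. Necessarily $p\ge2$. For any measure $\nu$ matched to $I$, the point $I$ is stationary for $f_\nu$. With $h(u)=u^THu$, the second and third derivatives of $f_\nu(I+tH)$ at zero are
$$\operatorname{Tr}H^2-(1-\beta)\int h^2d\nu,\qquad -2\operatorname{Tr}H^3+(1-\beta)(2-\beta)\int h^3d\nu. \tag{B.1}$$

For $\nu=\sigma$ the Hessian is positive definite, because $\int h^2d\sigma\le\int|Hu|^2d\sigma=\operatorname{Tr}H^2$. For $\nu=\tau$ it has a negative direction. Hence some $\nu_1=(1-t)\sigma+t\tau$, with $0<t<1$, has a positive semidefinite Hessian with a null vector $H_1\ne0$. This vector is not a multiple of $I$, since the second derivative in direction $I$ is $\beta p$.

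On the sphere, $(u^TH_1u)^3$ is not the restriction of a quartic form. Otherwise the polynomial $|u|^2$, which is irreducible over $\mathbb R$, would divide $(u^TH_1u)^3$ and hence $u^TH_1u$. Let $\varphi\ne0$ be the component of $(u^TH_1u)^3$ orthogonal in $L^2(\sigma)$ to the quartic forms. On the sphere, these include the quadratic forms.

For small $|\varepsilon|$, the measure $\nu_2=\nu_1+\varepsilon\varphi\sigma$ is positive and matched, and it has the same Hessian as $\nu_1$. By (B.1), we can choose $\varepsilon$ so that the third derivative along $H_1$ is nonzero. Then $I$ does not minimize $f_{\nu_2}$.

Now put $\mu_s=(1-s)\nu_2+s\sigma$. The Hessian at $I$ is positive definite for $0<s\le1$. The values of $s$ for which $I$ is a global minimizer form a closed interval $[s_0,1]$ with $s_0>0$.

As $s\uparrow s_0$, the minimizers of $f_{\mu_s}$ stay in a compact subset of $\mathcal L_+$, since $\mu_s\ge s\sigma$. They also avoid a fixed ball around $I$, on which these functions are strictly convex with minimum at $I$. A cluster point is therefore a minimizer of $f_{\mu_{s_0}}$ different from $I$. The minimizer $I$ is isolated, so $\mu=\mu_{s_0}$ has the required properties. ∎

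## Appendix C. Proof of Proposition IV.3

Represent the vertices of $G'$ by disjoint connected sets of vertices of $G$, two sets being adjacent exactly when the corresponding vertices are. Choose a rooted spanning tree in each set.

Introduce coordinates $(x',z_1,\dots,z_r)$. The vector $x'$ lists the values at the roots. The $z_j$ are the differences along tree edges and the values at deleted vertices. This change of coordinates has determinant $\pm1$. A matrix of the structure of $G$ becomes
$$K=\begin{pmatrix}K'&V\\V^T&M\end{pmatrix},$$
where $K'$ ranges over the whole structure of $G'$. Each form $z_j^2$ belongs to the structure of $G$, so the diagonal of $M$ is free.

Given a sample $\chi'$ for $G'$, let $\chi_\varepsilon$ consist of the vectors $(x_i',0)$ and $(0,\varepsilon e_j)$, $1\le j\le r$. For every $\beta\in(0,1]$,
$$f_{\chi_\varepsilon}(K)=f_{\chi'}(K')-\log\det(M-V^TK'^{-1}V)+\frac1\beta\sum_j(\varepsilon^2M_{jj})^\beta .$$
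The determinant is at most $\prod_jM_{jj}$, which gives a lower bound.

For an upper bound, lift a minimizer $K'$ by placing each of its entries on one vertex or edge of $G$, and then set $M_{jj}=\varepsilon^{-2}$. For small $\varepsilon$ we obtain
$$0\le\min f_{\chi_\varepsilon}-\min f_{\chi'}-r\Big(2\log\varepsilon+\frac1\beta\Big)\le-\log\det(I+\varepsilon^2Z). \tag{C.1}$$
The matrix $Z$ does not depend on $\varepsilon$, and its norm is polynomially bounded in $p$, $\|K'\|$ and $\|K'^{-1}\|$.

Apply (C.1) with exponent one to the sample $(\sqrt{w_i}\,x_i')$. It shows that $D$ for $\chi'$ is a pointwise limit of the functions $D(w,1,\dots,1)$ for $\chi_\varepsilon$, up to additive constants. If $\beta\ge\beta_*(G)$, then $\Phi_{\chi'}$ is thus a limit of convex functions. Proposition IV.1 gives $\beta\ge\beta_*(G')$. ∎

For rational spanning samples, (7) shows that some $\varepsilon$ of polynomial bit length makes the right side of (C.1) smaller than any prescribed constant. This is the reduction used in Corollary III.1.

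## Appendix D. Proof of Proposition IV.4

*Item 1.* Take $K=I$, and let $h_1\le\dots\le h_p$ be the eigenvalues of $H$. On the sphere, $h=u^THu$ satisfies $h^2\le(h_1+h_p)h-h_1h_p$. Integrating against a matched measure gives
$$\int h^2d\tau\le\operatorname{Tr}H^2+\sum_j(h_p-h_j)(h_j-h_1)\le\operatorname{Tr}H^2+\frac{p-2}4(h_p-h_1)^2\le\frac p2\operatorname{Tr}H^2 .$$

*Item 2.* On the ellipsoid, $(x^THx)^2\le x^THK^{-1}Hx$. If $HK^{-1}H\in\mathcal L$, the right side integrates to $\operatorname{Tr}[(K^{-1}H)^2]$. The condition therefore implies $c=1$.

Conversely, suppose that $K=I$ and $H^2\notin\mathcal L$. Choose a symmetric $W\perp\mathcal L$ with $\operatorname{Tr}(WH^2)>0$. Put $x_j=(I+\varepsilon W)^{1/2}e_j$, where $(e_j)$ is an orthonormal eigenbasis of $H$. The masses $|x_j|^2$ at $x_j/|x_j|$ are matched to $I$, and
$$\sum_j\frac{(x_j^THx_j)^2}{|x_j|^2}=\operatorname{Tr}H^2+\varepsilon\operatorname{Tr}(WH^2)+O(\varepsilon^2).$$
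Hence $c>1$.

*Item 3.* We may assume $e>0$. Take $K=I$ and let $H$ be the adjacency matrix. Put mass $p/2$ at $p^{-1/2}(1,\dots,1)$, and the same mass at this vector with its signs changed on one side of the bipartition. This measure is matched, and $u^THu=\pm2e/p$ on its support. Since $\operatorname{Tr}H^2=2e$, the ratio in (4) is $2e/p$.

*Item 4.* The vertices of a chordal graph can be ordered so that the earlier neighbors $\pi(j)$ of each vertex $j$ form a clique. The order may begin with any prescribed clique. With $S=\sum_iw_ix_ix_i^T$, the classical formula for the Gaussian MLE [13, Ch. 5] gives
$$D(w)=p+\sum_j\big[\log\det S_{\pi(j)\cup\{j\}}-\log\det S_{\pi(j)}\big].$$
Here $S_Q$ is the principal submatrix on the clique $Q$. It is nonsingular by $(H)$.

Let $P_Q$ be the orthogonal projector of $\mathbb R^N$ onto the span of the vectors $(\sqrt{w_i}\,x_{ij})_i$, $j\in Q$. View $s$ as a diagonal matrix. The term $\log\det S_Q$ contributes $\|sP_Q\|^2$ to $A$ and $\|P_QsP_Q\|^2$ to $B$ in (6).

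Choose a nonempty clique $Q$ maximizing $m=\|(I-P_Q)sP_Q\|^2$, and begin the order with it. For $j\notin Q$, write $P_{\pi(j)\cup\{j\}}=P_{\pi(j)}+n_jn_j^T$ with $n_j$ a unit vector. Define
$$a=\|P_QsP_Q\|^2+\sum_{j\notin Q}(n_j^Tsn_j)^2,\qquad b=\sum_{j\notin Q}|P_{\pi(j)}sn_j|^2 .$$
Each term of $b$ is at most $\|(I-P_{\pi(j)})sP_{\pi(j)}\|^2\le m$, so $b\le(p-1)m$. Moreover $B=a+2b$, while
$$A=\|sP_Q\|^2+\sum_{j\notin Q}|sn_j|^2\ge a+m+b\ge a+\frac p{p-1}\,b .$$
Thus $B\le2(p-1)A/p$, and Proposition IV.1 applies.

*Item 5.* Denote the coordinates on the two paths by $a_0,\dots,a_\ell$ and $b_0,\dots,b_\ell$. Let $K$ be the sum of the form $a_0^2/\rho^2+\sum_j(a_j-a_{j-1})^2$ and the same form in $b$. Then $K^{-1}$ is block diagonal, with entries $\rho^2+\min(i,j)$ in each block.

In the plane, put $z_0=(\rho,0)$. Obtain $z_j$ from $z_{j-1}$ by a counterclockwise unit step perpendicular to $z_{j-1}$. Then $|z_j|^2=\rho^2+j$ and $z_{j-1}^Tz_j=\rho^2+j-1$. Let $\alpha,\omega\in\mathbb R^{\ell+1}$ list the first and second coordinates of these points. The four observations
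$$(\alpha,0),\qquad(0,\alpha),\qquad(\omega,\omega)/\sqrt2,\qquad(\omega,-\omega)/\sqrt2$$
satisfy (A.1) with unit weights.

Let $H$ be the form $2(a_\ell-a_0)(b_\ell-b_0)$. It belongs to the structure, and $\operatorname{Tr}[(K^{-1}H)^2]=2\ell^2$. As $\rho\to\infty$, we have $\omega\to(0,1,\dots,\ell)$. For each of the last two observations, $x^TKx\to\ell$ and $x^THx\to\pm\ell^2$. Their total contribution to the numerator of (4) tends to $2\ell^3$, so $c\ge\ell$. ∎

## Appendix E. Proof of Theorem III.3(b)

We use the following result [15]: there is $\varepsilon_0>0$ such that approximating the maximum cut of a 3-regular graph on $k$ vertices within $\varepsilon_0k$ is NP-hard. Every constant below depends only on $\mathcal L$ and $\beta$.

*Two states.* Take $\mu,\mathcal M,K_1,g_0,g_1$ from Section IV-A. Choose $\lambda\in(0,1)$ so that $g=\lambda g_0+(1-\lambda)g_1$ has the same value $g_*$ at $I$ and $K_1$. By the choice of $K_1$, we have $g>g_*$ on $\mathcal M\setminus\{K_1\}$.

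Stationarity gives $R_\mu(I)=R_\mu(K_1)=p$. Since $\mu$ dominates a multiple of $\sigma$, the matrix $K_1-I$ is indefinite. There are therefore vectors $x,x'$ and positive numbers $a\ne b$ with
$$|x|^2=x'^TK_1x'=a,\qquad x^TK_1x=|x'|^2=b .$$

*Interaction.* The observations $(x,x')$ and $(x',x)$, placed in two blocks, contribute
$$J(K,K')=\frac1\beta\Big[(x^TKx+x'^TK'x')^\beta+(x'^TKx'+x^TK'x)^\beta\Big]\ge0 .$$
On $\{I,K_1\}^2$, this equals $J_0=2(a+b)^\beta/\beta$ for equal states and $J_1=[(2a)^\beta+(2b)^\beta]/\beta$ for different states. Strict concavity gives $J_1<J_0$.

Let $\Gamma$ be a 3-regular graph on $k$ vertices. For $s\in(0,1)$ and $\kappa>0$, put $F_s=(1-s)(f_\mu-\min f_\mu)+s(g-g_*)$ and
$$\mathcal F(K^1,\dots,K^k)=\sum_uF_s(K^u)+s\kappa\sum_{uv\in E(\Gamma)}J(K^u,K^v).$$
Up to a fixed multiple of $k$, this is the objective function of a measure for the structure $\mathcal L^{\oplus k}$. Its minimum over $\{I,K_1\}^k$ is $s\kappa\,e(\Gamma)$, where
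$$e(\Gamma)=\tfrac32kJ_0-(J_0-J_1)\operatorname{maxcut}(\Gamma).$$

*Rounding.* Fix $\eta>0$. Choose disjoint open neighborhoods of $I$ and $K_1$, with union $U$, such that rounding two arguments in $U$ to the corresponding states changes $J$ by at most $\eta$. By compactness, $g\ge g_*+2\rho$ on $\mathcal M\setminus U$ for some $\rho>0$. Put $\kappa=\rho/(3J_0)$.

For sufficiently small $s$,
$$F_s\ge-s\kappa\eta\ \text{ everywhere},\qquad F_s\ge s\rho\ \text{ outside }U .$$
On a small neighborhood of $\{I\}\cup\mathcal M$, these bounds follow from the continuity of $g$. Outside that neighborhood, $f_\mu-\min f_\mu$ is bounded away from zero and $g$ is bounded below.

Round the blocks that lie in $U$, and assign arbitrary states to the others. A block outside $U$ contributes at least $s\rho=3s\kappa J_0$, which covers the cost of its three edges after rounding. Hence
$$s\kappa\,[e(\Gamma)-3\eta k]\le\min\mathcal F\le s\kappa\,e(\Gamma). \tag{E.1}$$

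*Rational data.* Replace the measure of each block by a fixed rational sample, using Remark III.1. Replace the scaled edge observations by nearby rational vectors. The change in an edge term is then at most a small multiple of $\|K^u\|^\beta+\|K^v\|^\beta$, while each block term is at least a fixed multiple of $\|K^u\|^\beta$.

The whole data term therefore changes by a factor between $e^{-\delta}$ and $e^\delta$, with $\delta$ arbitrarily small and independent of $\Gamma$. By homogeneity, the minimum changes by at most $kp\delta/\beta$. The resulting sample spans $\mathbb R^{kp}$ and has $O(k)$ observations.

Choose $\eta$ with $5\eta<\varepsilon_0(J_0-J_1)$, and then $\delta$ with $p\delta/\beta\le s\kappa\eta$. By (E.1), an approximation of the minimum within $s\kappa\eta k$ determines the maximum cut within $\varepsilon_0k$. The finitely many real constants involved are needed only to a fixed accuracy. ∎

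## Appendix F. Proof of Proposition IV.5

Take $K_0=I$. By the representation in Section II-A,
$$f_\chi(K)=-\log\det K+\frac1\beta\sum_ia_iq_i^\beta,\qquad q_i=u_i^TKu_i .$$
The $u_i$ are uniform on the sphere. The $Na_i/p$ are gamma variables with mean $1$ and variance $2\beta/p$, and all these variables are independent. Put $E=\sum_ia_iu_iu_i^T-I$, so that $\mathbb E\|E\|^2\le3p^2/N$.

Suppose that $p\to\infty$, $N/p\to\infty$ and $N\le p^3$. With probability tending to one, $a_i=(1+o(1))p/N$ uniformly, $\|E\|_{\rm op}=o(1)$, and every set $S$ of $k\ge1$ indices satisfies
$$\Big\|\sum_{i\in S}u_iu_i^T\Big\|_{\rm op}\le C\Big(1+\frac{k\log(eN/k)}p\Big). \tag{F.1}$$
These facts follow from gamma tail bounds, a union bound over $S$, and the following estimate [16, Cor. 5.35]. The singular values of an $m\times n$ standard Gaussian matrix, $m\ge n$, lie within $\sqrt n+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$.

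For $k\le p^{3/4}$, the right side of (F.1) is at most a constant $C_0$.

### 1) Location of the stationary points

Let $N/p^{3/2}\to\infty$, and let $K$ be stationary on a structure containing $I$. All estimates below are uniform in $K$ and in the structure. Differentiation in the directions $I$ and $K$ gives
$$\operatorname{Tr}K^{-1}=\sum_ia_iq_i^{\beta-1},\qquad p=\sum_ia_iq_i^\beta .$$
By Jensen's inequality,
$$\operatorname{Tr}K^{-1}\le\operatorname{Tr}[K^{\beta-1}(I+E)],\qquad\Delta:=p-\operatorname{Tr}[K^\beta(I+E)]\ge0 .$$

Let $\psi(\lambda)=(\lambda^\beta-1)(1-1/\lambda)\ge0$ and $\Psi=\operatorname{Tr}\psi(K)$. Inspection near $0$, $1$ and $\infty$ shows that $|\lambda^{\beta-1}-\lambda^\beta|\le C(\sqrt{\psi(\lambda)}+\psi(\lambda))$. Therefore
$$\Psi+\Delta\le\operatorname{Tr}[(K^{\beta-1}-K^\beta)E]\le C\big(\|E\|\sqrt\Psi+\|E\|_{\rm op}\Psi\big).$$
Once $\|E\|_{\rm op}$ is small, this gives
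$$\Psi+\Delta\le C\|E\|^2 . \tag{F.2}$$

Fix $\theta\in(0,1)$ with $(1+\theta)^2(1-\theta)^{-2}<1/(1-\beta)$. Write $K=K'+K''$, where $K'$ is obtained by capping the eigenvalues of $K$ at $1+\theta$. Put $z_i=u_i^TK''u_i$. Call $i$ *bad* if $q_i<(1-\theta)^2$, and *good* otherwise. We claim that
$$\sum_{\rm bad}a_iq_i^\beta=o(1),\qquad\sum_{\rm good}a_iq_i^{\beta-2}z_i^2=o(1). \tag{F.3}$$
If $N>p^3$, then $\|E\|=o(1)$ in probability, and both sums eventually vanish by (F.2). We may thus assume $N\le p^3$. Then (F.1) is available, and $\Psi+\Delta=o(\sqrt p)$ with probability tending to one.

*First sum.* The eigenvalues of $K$ below $1-\theta$ span a space of dimension $O(\Psi)=o(\sqrt p)$. A bad $u_i$ has squared projection at least $\theta$ on this space. By (F.1), there cannot be $\lceil\sqrt p\rceil$ bad indices. The first sum is therefore $O(p^{3/2}/N)=o(1)$.

*The trace of $K''$.* Let $t=\operatorname{Tr}K''$ and $W=\sum_ia_i\min(z_i,1)$. Since $K'\preceq2I$, we have $q_i^\beta\ge u_i^TK'^\beta u_i+(\beta/3)\min(z_i,1)$. Hence
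$$\frac\beta3W\le\Delta+2\operatorname{Tr}(K^\beta-K'^\beta)\le\Delta+C\Psi=o(\sqrt p).$$

For a unit vector $v$, put $s_i=(u_i^Tv)^2$. By (F.1), at most $C_0\sqrt p$ of the $s_i$ exceed $p^{-1/2}$, and those sum to at most $C_0$. Consequently
$$\sum_ia_i\min(ts_i,1)\ge\min(t,\sqrt p)\big(1-\|E\|_{\rm op}-2C_0p/N\big)\ge\tfrac12\min(t,\sqrt p).$$
The vector $(z_i)$ is a convex combination of vectors $(ts_i)$, with $v$ running over eigenvectors of $K''$. Concavity gives $W\ge\frac12\min(t,\sqrt p)$, so $t=o(\sqrt p)$.

*Second sum.* Let $h(z)=z^2$ for $0\le z\le1$ and $h(z)=2z-1$ for $z>1$. For good $i$, we have $q_i^{\beta-2}z_i^2\le Ch(z_i)$, because $q_i\ge\max(z_i,(1-\theta)^2)$. Since $h$ is convex, it suffices to bound $\sum_ia_ih(ts_i)$ uniformly in $v$.

The $\lceil\sqrt p\rceil$ largest $s_i$ contribute $O(tp/N)$. By (F.1), the $k$th largest is at most $C(1/k+\log(eN/k)/p)$. The remaining indices thus contribute
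$$O\Big(\frac{pt^2}N\Big(\frac1{\sqrt p}+\frac N{p^2}\Big)\Big).$$
Both contributions are $o(1)$, which proves (F.3).

### 2) Positivity of the Hessian

Let $\omega_i=a_iq_i^{\beta-2}$. For symmetric $H$ with $\|H\|=1$, the second derivative of $f_\chi$ in the direction $K^{1/2}HK^{1/2}$ is
$$1-(1-\beta)\sum_i\omega_i\,(u_i^TK^{1/2}HK^{1/2}u_i)^2 . \tag{F.4}$$
The bad indices contribute $o(1)$ to the sum, by (F.3).

For $X\succeq0$, let $\mathcal G(X)$ have entries $\sqrt{\omega_i\omega_j}\,(u_i^TXu_j)^2$, for good $i,j$. This is the Gram matrix of the matrices $\sqrt{\omega_i}\,X^{1/2}u_iu_i^TX^{1/2}$. The good indices therefore contribute at most $\|\mathcal G(K)\|_{\rm op}$.

These Gram matrices have nonnegative entries, so an entrywise comparison gives
$$\|\mathcal G(K)\|_{\rm op}\le(1+\theta)\|\mathcal G(K')\|_{\rm op}+(1+1/\theta)\operatorname{Tr}\mathcal G(K'').$$
The last trace is $o(1)$ by (F.3). By the Cauchy–Schwarz inequality,
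$$\|\mathcal G(K')\|_{\rm op}\le\sup_{\|H\|=1}\sum_{\rm good}a_iq_i^{\beta-1}|HK'^{1/2}u_i|^2\le\frac{(1+\theta)(1+\|E\|_{\rm op})}{(1-\theta)^2}.$$
The choice of $\theta$ makes (F.4) positive. This proves the first assertion.

### 3) A spurious stationary point when $p\ll N\ll p^{3/2}$

Multiply the $a_i$ by a common factor $1+o(1)$ so that $\sum_ia_i=p$, and redefine $E$ accordingly. This only rescales stationary points, and it gives $\operatorname{Tr}E=0$. We have
$$\|E\|^2=\sum_{i,j}a_ia_j(u_i^Tu_j)^2-p .$$
Given the $a_i$, the terms with $i<j$ are pairwise independent. The conditional mean is $(1-1/p)\sum_ia_i^2$, and the conditional variance is $O(p^2/N^2)$. Thus, with probability tending to one, $\|E\|^2\sim p^2/N\gg\sqrt p$.

Let $P$ project on the first two coordinates, and put $t=\sqrt{p/(1-\beta)}$. Consider
$$K=I-\xi E+tP,\qquad0\le\xi\le\tfrac12 .$$
Since $\max_i|Pu_i|^2=O(\log N/p)$ with probability tending to one, all the $q_i$ are $1+o(1)$. Define
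$$\phi(\xi)=\frac{\sum_ia_iq_i^{\beta-1}}{\sum_ia_iq_i^\beta}-\frac{\operatorname{Tr}K^{-1}}p .$$

At $\xi=0$, the ratio is at most $1-\beta t/p$, whereas $\operatorname{Tr}K^{-1}\ge p-2$. Hence $\phi(0)<0$.

At $\xi=1/2$, Jensen's inequality bounds the ratio below by
$$\frac p{\sum_ia_iq_i}\ge1+\frac{\|E\|^2/2-3t}p ,$$
whereas $\operatorname{Tr}K^{-1}\le p+(1/4+o(1))\|E\|^2$. Hence $\phi(1/2)>0$.

Choose $\xi$ with $\phi(\xi)=0$, and $\lambda=1+o(1)$ with $\lambda^\beta\sum_ia_iq_i^\beta=p$. The gradient of $f_\chi$ at $\lambda K$ is then orthogonal to both $I$ and $K$. Its orthogonal complement $\mathcal L$ is a structure of codimension at most one. It contains $I$, and $\lambda K$ is stationary on it.

Let $H$ be symmetric, traceless and supported on the first two coordinates. We have $\operatorname{Tr}[(K^{-1}H)^2]\le\|H\|^2/t^2$. The law of large numbers gives $\sum_ia_i(u_i^THu_i)^2=(2+o(1))\|H\|^2/p$, uniformly on this two-dimensional space. For $H\ne0$, the second derivative of $f_\chi$ at $\lambda K$ in the direction $\lambda H$ is therefore at most
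$$(1-\beta)(-1+o(1))\|H\|^2/p<0 .$$
This two-dimensional space meets $\mathcal L$ nontrivially, so $\lambda K$ is not a local minimizer on $\mathcal L_+$. ∎
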